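# Limits of Automatic System Decomposition for Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Herbert, Vashishtha, Bansal and Tomlin showed that certain backward reachable sets can be assembled exactly from those of low-dimensional self-contained subsystems, and proposed automating the search for the subsystems. We establish limits on such automation for polynomial control systems with rational coefficients, when the state coordinates may be changed and the subsystems must be exact.

If an $n$-dimensional system has a linear decomposition into possibly overlapping subsystems of dimension $d$, then one of dimension at most $n-n/d+1$ can be found in polynomial time. We prove that this small saving is essentially the best possible when $d$ is a power of $n$. For all $0<\alpha<1$ and $\varepsilon>0$, it is NP-hard to distinguish bilinear systems with a linear decomposition of dimension at most $n^\alpha$ from those in which every smooth decomposition, even a local one, has dimension at least $n-n^{1-\alpha+\varepsilon}$.

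For global nonlinear changes of coordinates the problem is undecidable. For every $n\ge 61$, no algorithm distinguishes systems that split into 60-dimensional subsystems from systems that admit no reduction at all.

## I. Introduction

Safety guarantees for vehicles and other nonlinear systems are often obtained from backward reachable sets (BRSs). The Hamilton-Jacobi formulation [2] computes these sets for general dynamics, but a grid with $N$ points per axis has $N^n$ nodes in dimension $n$. Its usefulness therefore depends on finding low-dimensional structure in the model.

Chen et al. [1] identified one such structure, the self-contained subsystem (SCS). When a system splits into SCSs of dimension $d$, suitable BRSs can be reconstructed exactly from grids with $N^d$ nodes, even though the subsystems share states and controls. The subsystems in [1] are found by inspection, and automating this step is listed there as future work.

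Several methods address parts of that task. Dependency graphs expose subsystems in the given coordinates [3], and linear transformations can weaken the coupling in linear systems [4]. Decomposition in nonlinear coordinates has a classical Lie-algebraic theory [5]. Splitting a family of matrices into completely decoupled blocks takes polynomial time [6]. For polynomial dynamics, one can compute the smallest linear subsystem containing prescribed outputs [7], or a maximal nested chain of linear subsystems [8]. The method of [1] needs something different: many small, overlapping subsystems that together determine the state.

In this paper we show that this search problem is intractable in a strong sense. A system may admit the removal of all but $d=n^\alpha$ of its dimensions, and yet no efficient procedure can be guaranteed to remove much more than $n/d$ of them unless P = NP. With global nonlinear coordinates, no algorithm can even tell whether a reduction is possible.

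The closest lower bounds we know concern spaces of matrices. Finding a basis of least total rank is NP-hard [9]. Guruswami, Ren and Tang [10] use moment matrices over finite fields to obtain rank gaps that are subpolynomial in the matrix size. We also use moment matrices, but our threshold requires a real matrix space whose dimension is nearly linear in the rank gap. The construction borrows Plaisted's encoding by roots of unity [11] and the color-permutation symmetry behind the zero-knowledge proof for 3-coloring [12]. Our undecidability proof follows the tradition of detecting integer parameters through differential equations, as in [13].

The paper is organized as follows:

- Sections II and III recall the reconstruction formulas and define the decomposition problem.
- Section IV proves the threshold for linear decompositions, using a matrix space constructed in Section V.
- Section VI proves undecidability for nonlinear changes of coordinates.

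## II. Background

### A. System Dynamics

We consider systems
$$\dot z=f(z,u),\qquad z\in\mathbb R^n,\quad u\in\mathcal U=[-1,1]^{n_u},\tag{1}$$
with measurable controls. As the input to an algorithm, $f$ is a polynomial with rational coefficients, given as a list of monomials. When discussing BRSs we assume that trajectories exist over the horizon and are unique. This holds for the systems and decompositions constructed below.

### B. Backward Reachable Sets

Fix a target $\mathcal T\subseteq\mathbb R^n$ and a time $t<0$. The *maximal BRS* $\mathcal R(t)$ consists of the states at time $t$ from which some control gives $z(0)\in\mathcal T$. The *minimal BRS* $\mathcal A(t)$ consists of those from which every control does so.

Suppose that maps $\pi_i$ carry trajectories of (1) to trajectories of smaller systems driven by the same control. Let $\mathcal R_i,\mathcal A_i$ be the BRSs of those systems for targets $\mathcal T_i$. Then
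$$\begin{aligned}
\mathcal T=\textstyle\bigcup_i\pi_i^{-1}(\mathcal T_i)&\ \Rightarrow\ \mathcal R(t)=\textstyle\bigcup_i\pi_i^{-1}(\mathcal R_i(t)),\\
\mathcal T=\textstyle\bigcap_i\pi_i^{-1}(\mathcal T_i)&\ \Rightarrow\ \mathcal A(t)=\textstyle\bigcap_i\pi_i^{-1}(\mathcal A_i(t)).
\end{aligned}\tag{2}$$
These formulas are stated for coordinate projections in [1, Theorems 1 and 2]. The proofs use only the property just assumed.

## III. Problem Formulation

### A. Definitions

The subsystems of [1] are the pairs $(z_i,z_c)$ in a system of the form
$$\dot z_i=f_i(z_i,z_c,u)\quad(1\le i\le k),\qquad \dot z_c=f_c(z_c,u).\tag{3}$$
We allow changes of coordinates and arbitrary overlaps.

**Definition 1 (Subsystem).** A *subsystem of dimension $d$* on an open set $\Omega\subseteq\mathbb R^n$ is a $C^2$ map $\pi:\Omega\to\mathbb R^d$ such that
$$D\pi(z)f(z,u)=g(\pi(z),u)\qquad(z\in\Omega,\ u\in\mathcal U)\tag{4}$$
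for some $g$ that is $C^1$ in its first argument.

**Definition 2 (Decomposition).** A *decomposition on $\Omega$* is a finite family of subsystems $\pi_i$ with $\bigcap_i\ker D\pi_i(z)=0$ for all $z\in\Omega$. Its *dimension* is the largest dimension of a member. It is *linear* if $\Omega=\mathbb R^n$ and every $\pi_i$ is linear. The least dimension of a linear decomposition is denoted by $d_{\rm lin}(f)$.

Write $\partial f/\partial z$ as a polynomial in $(z,u)$ with matrix coefficients $J_1,\dots,J_q$. For a matrix $L$, the function $Lf(z,u)$ depends only on $(Lz,u)$ exactly when $LJ_j$ vanishes on $\ker L$ for every $j$. Thus linear subsystems correspond to spaces $V$ of row vectors with $VJ_j\subseteq V$ for all $j$, as in [7], [8]. We call these spaces *invariant*.

**Remark 1.** Every linear decomposition arises from repeated use of (3) with $k=2$. Given its row spaces $V_1,V_2,\dots$, put $V'=\sum_{i\ge2}V_i$. Take $z_c$ from a basis of $V_1\cap V'$, and extend that basis to $V_1$ and to $V'$. Then repeat inside $V'$.

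### B. Goals of This Paper

We ask how much of an existing reduction in dimension an algorithm can recover. The input is the dynamics. Targets of the form (2) are chosen afterward, for example to enclose an obstacle. Approximate subsystems and feedback transformations are not considered. Table I summarizes the results.

**Table I. Summary of results**

| Decomposition that exists | Result | Location |
|---|---|---|
| Linear, dimension $d$ | Dimension at most $n-n/d+1$ is achieved in polynomial time | Theorem 1 |
| Linear, dimension at most $n^\alpha$ | NP-hard to distinguish from having none below $n-n^{1-\alpha+\varepsilon}$ on any open set | Theorem 2 |
| Smooth, form (3), dimension 60 | No algorithm distinguishes it from having none below $n$ on $\mathbb R^n$ | Theorem 3 |

## IV. The Threshold for Linear Decompositions

**Remark 2.** One decomposition is always available: take as the common state the smallest invariant space whose quotient is semisimple. Theorem 1 records what standard module theory gives for this choice.

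**Theorem 1.** *Given $f$, one can compute in polynomial time a linear change of coordinates, with real algebraic entries, that puts (1) in the form (3) with subsystems of dimension at most*
$$n-\frac{n}{d_{\rm lin}(f)}+1 .$$

**Remark 3.** When $d_{\rm lin}(f)\le n^\alpha$, Theorem 1 removes at least $n^{1-\alpha}-1$ dimensions. Theorem 2 shows that a polynomial-time procedure that always returns a valid decomposition cannot improve this exponent unless P = NP. This remains true if the procedure may use nonlinear or local coordinates.

**Theorem 2.** *Fix $0<\alpha<1$ and $\varepsilon>0$. For bilinear systems*
$$\dot z=v+\sum_j u_jA_jz,\tag{5}$$
*with rational matrices $A_j$ and controls $u_j\in[-1,1]$, $v\in[-1,1]^n$, it is NP-hard to distinguish the following cases:*

*(a) $d_{\rm lin}(f)\le n^\alpha$.*

*(b) Every decomposition, on any nonempty open set, has dimension at least $n-n^{1-\alpha+\varepsilon}$.*

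Two intermediate results are used for Theorem 2. The first shows that nonlinear coordinates give no advantage for (5).

**Lemma 1.** *If $\pi$ is a subsystem of (5) on $\Omega$ and $p\in\Omega$, then the row space of $D\pi(p)$ is invariant.*

*Proof.* Taking unit vectors as controls in (4) shows that $\partial\pi/\partial z_i$ and $D\pi(z)A_jz$ are $C^1$ functions of $\pi(z)$. Their derivatives at $p$ in a direction $x\in\ker D\pi(p)$ therefore vanish. The first family gives $D^2\pi(p)[x,\cdot]=0$. The second gives
$$0=D^2\pi(p)[x,A_jp]+D\pi(p)A_jx=D\pi(p)A_jx .$$
Hence $A_j$ preserves $\ker D\pi(p)$, which is the claim. ∎

The second result is proved in Section V. Each dimension of $\mathcal S$ will become a state, so property (i) is what makes the threshold sharp.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $\Gamma$ be a graph with $m$ vertices and at least one edge, let $r\ge4$ be an integer, and put $B=(m\log_2r)^{c_0}$. In time polynomial in $m$ and $r$, one can compute rational descriptions of a real vector space $\mathcal S$, a nonzero linear functional $s\mapsto s(0)$ on $\mathcal S$, and a linear map $H$ from $\mathcal S$ to matrices with $r+1$ rows, such that:*

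*(i) $\dim\mathcal S\le rB$.*

*(ii) If $\Gamma$ is 3-colorable, then $\mathcal S$ is spanned by elements with $\operatorname{rank}H(s)\le B$.*

*(iii) Otherwise, $\operatorname{rank}H(s)=r+1$ whenever $s(0)\ne0$.*

### A. Proof of Theorem 1

Let $\mathcal B$ be the unital real algebra generated by $J_1,\dots,J_q$, acting on the space $V=\mathbb R^n$ of row vectors. Put $V_c=V\operatorname{rad}\mathcal B$. The quotient is semisimple, so
$$V/V_c=\bigoplus_{i=1}^kV_i/V_c$$
with simple summands. Take the coordinates $z_c$ from a basis of $V_c$, and $z_i$ from an extension of that basis to $V_i$. All these spaces are invariant, so the system takes the form (3). Each $V_i$ has codimension at least $k-1$.

Now consider the row spaces of an optimal linear decomposition, and choose a minimal subfamily whose images span $V/V_c$. This module has length $k$, so the subfamily has at most $k$ members. By Nakayama's lemma it spans $V$. Hence $k\,d_{\rm lin}(f)\ge n$, which gives the bound.

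A rational basis of $\mathcal B$ is found by closing the generators under multiplication. The radical is the kernel of the form $\operatorname{tr}(XY)$ on $\mathcal B$. Finally, a module given by rational matrices can be split into indecomposable summands over the real algebraic numbers in polynomial time [6]. Applied to $V/V_c$, this yields the $V_i$. ∎

### B. Proof of Theorem 2

We reduce from 3-colorability. Apply Proposition 1, and let $s_1,\dots,s_{n_y}$ be a rational basis of $\mathcal S$. For an integer $K$ chosen below, take states $y\in\mathbb R^{n_y}$ and $w^1,\dots,w^K\in\mathbb R^{r+1}$ with dynamics
$$\dot y_i=v_i^0+\sum_{j=1}^K(w^j)^{\top}H(s_i)\,u^j,\qquad \dot w^j=v^j .\tag{6}$$
All entries of the vectors $u^j$ and $v^j$ are controls. This system has the form (5), with $n=n_y+(r+1)K$.

Associate with a row vector whose $y$-part is $\mu$ the element $s=\sum_i\mu_is_i$. By (6), a space of row vectors is invariant exactly when, for each of its members, it contains all the functionals $x^\top w^j$ with $x$ a column of $H(s)$ and $1\le j\le K$.

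*Suppose that $\Gamma$ is 3-colorable.* Choose a basis of $\mathcal S$ as in (ii). For each basis element, $\mu^\top y$ and the associated functionals $x^\top w^j$ span an invariant space of dimension at most $1+BK$. Together with the individual entries of the $w^j$, these form a linear decomposition. Thus
$$d_{\rm lin}(f)\le1+BK .\tag{7}$$

*Suppose that $\Gamma$ is not 3-colorable.* Take any decomposition on $\Omega$ and any $p\in\Omega$. The row spaces of the $D\pi_i(p)$ span $\mathbb R^n$, so one of them contains a vector with $s(0)\ne0$. By Lemma 1 and (iii), that row space contains every functional of $w^1,\dots,w^K$. The dimension of the decomposition is therefore at least
$$(r+1)K=n-n_y .\tag{8}$$

It remains to choose the parameters. Fix positive integers $\kappa,\lambda$ such that
$$\lambda+c_0+2\le\alpha(\kappa+\lambda),\qquad \kappa+c_0+1\le(1-\alpha+\varepsilon)(\kappa+\lambda).$$
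To obtain them, choose $\kappa/(\kappa+\lambda)$ strictly between $1-\alpha$ and $\min\{1,1-\alpha+\varepsilon\}$, and scale both integers up.

Put $r=m^\kappa$ and $K=m^\lambda$, so that $n\ge m^{\kappa+\lambda}$. By adding isolated vertices we may assume that $m$ is large enough for $B\le m^{c_0+1}$. Then $1+BK\le n^\alpha$ and $n_y\le rB\le n^{1-\alpha+\varepsilon}$. So (7) gives case (a), and (8) gives case (b). The reduction is deterministic and runs in time polynomial in $m$. ∎

**Remark 4.** The gap also concerns the targets that can be handled. In case (a), formula (2) applies to any parallelepiped whose axes are given by a basis of subsystem coordinates. In case (b), every subsystem of (6) on $\mathbb R^n$ with dimension below (8) is constant in the nonzero direction $y=(s_i(0))_i$, $w=0$. No nonempty bounded target can be assembled from such subsystems.

## V. Construction of the Matrix Space

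The elements of $\mathcal S$ will be functions on a union of arithmetic progressions of integers. A rank deficiency of $H(s)$ will force the central parts of these progressions to be samples of a single recurrent sequence. The frequencies of that sequence encode colorings.

### A. Colorings and Recurrent Sequences

Assign the first $m$ primes $p_v$ to the vertices, and put $Q=\prod_vp_v^2$. For an edge $c=\{v,v'\}$, put $Q_c=p_v^2p_{v'}^2$ and $q_c=Q/Q_c$. Let
$$F_c(X)=\sum_{i=0}^{\delta_c}F_{c,i}X^i$$
be the product of the six cyclotomic polynomials of orders $p_v^{j}p_{v'}^{j'}$, where $j\ne j'$ lie in $\{0,1,2\}$. It divides $X^{Q_c}-1$, so its roots are simple, and its degree satisfies $0<\delta_c<Q_c$. Define
$$\Xi=\{\xi\in\mathbb C: F_c(\xi^{q_c})=0\text{ for every edge }c\}.$$

**Lemma 2.** *The set $\Xi$ is nonempty if and only if $\Gamma$ is 3-colorable. In that case, for each edge $c$, every root of $F_c$ equals $\xi^{q_c}$ for some $\xi\in\Xi$.*

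*Proof.* Every $\xi\in\Xi$ satisfies $\xi^Q=1$. A $Q$-th root of unity has order $\prod_vp_v^{\chi(v)}$ with $\chi(v)\in\{0,1,2\}$, and its $q_c$-th power has order $p_v^{\chi(v)}p_{v'}^{\chi(v')}$. It therefore lies in $\Xi$ exactly when $\chi$ is a proper coloring.

By permuting colors, we can place any ordered pair of distinct colors on $c$. The $p_v$- and $p_{v'}$-components of $\xi$ can then be any roots of the corresponding orders. Raising to the power $q_c$ permutes those roots and sends the other components to 1. ∎

A sequence $\sigma:\mathbb Z\to\mathbb C$ has *order at most $r$* if its shifts span a space of dimension at most $r$. We use the following standard facts:

- A two-sided solution of a nontrivial constant-coefficient recurrence of order at most $r$ has order at most $r$.
- Order is subadditive, and passing to $t\mapsto\sigma(a+\Delta t)$ does not increase it.
- A sequence of order at most $r$ that vanishes at $r$ consecutive integers is zero.
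- Such a sequence has a unique expansion $\sum_{\nu,x}b_\nu(x)t^\nu x^t$, which involves at most $r$ distinct numbers $x\in\mathbb C\setminus\{0\}$.

**Lemma 3.** *Let $\Delta_1,\dots,\Delta_C$ be pairwise coprime positive integers. If $\sigma$ has order less than $2^C$ and vanishes on every $\Delta_i\mathbb Z$, then $\sigma=0$.*

*Proof.* Let $G_i$ be the group of $\Delta_i$-th roots of unity. Uniqueness of the expansion of $\sigma(\Delta_it)$ shows that each $b_\nu$ sums to zero on every coset of $G_i$.

Suppose that $b_\nu\ne0$. On some coset of $G_1\cdots G_C\cong G_1\times\dots\times G_C$, it is a nonzero array whose sums along all axis-parallel lines vanish. Such an array has at least two nonzero slices in its last coordinate, and each slice has the same property. By induction it has at least $2^C$ nonzero entries, which contradicts the bound on the order. ∎

### B. The Progressions

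Let $\mathcal L$ be the set of the first $C=\lceil\log_2(r+1)\rceil$ primes, and let $\ell_*$ be the largest of them. Put
$$M=2r\ell_*,\qquad W=M+r+1,$$
$$R=m^2+C(6W+1)\lceil\log_2(2WQ)+2\rceil\max_cQ_c,\qquad Y=3WRQ .$$
Let $h$ be the least integer with $2^h>2\ell_*Y^2$, and put
$$\Theta=\prod_{\ell\in\mathcal L}\ell^h,\qquad P=R\Theta .$$

Each edge $c$ receives a different *offset* $o_c\in\{0,\Theta,\dots,(R-1)\Theta\}$, chosen in Lemma 4. Put
$$a_{c,i}=o_c+iPq_c\qquad(0\le i\le\delta_c).$$
These integers lie in $[0,PQ)$. Let $L_\ell$ be the least integer with $\ell^{L_\ell}\ge PQ$. For every $c$, $i$, $\ell\in\mathcal L$ and $0\le j\le L_\ell$, define the progression
$$e_{c,i,\ell,j}(t)=(a_{c,i}\bmod\ell^j)+\ell^jt,\qquad|t|\le M+r.\tag{9}$$
We say that it *belongs to* $c$. Its elements have absolute value less than $W\ell^j$.

Let $E$ be the union of all the progressions. A *class* is a nonempty intersection of $E$ with a residue class modulo $P$. The next lemma keeps the constraints of different edges apart.

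**Lemma 4.** *The offsets can be chosen in polynomial time so that every class $Z$ with at least two elements has the following properties. It does not contain $0$. All progressions meeting it belong to one edge $c$. All differences of its elements are multiples of $Pq_c$.*

*Proof.* Every element of (9) can be written as
$$e=o_c+iPq_c+\ell^j\tau,\qquad\tau\in\mathbb Z.\tag{10}$$
Call the progression *long* if $W\ell^j\ge P/2$. Since $\ell^j<\ell PQ$, at most $\log_2(2WQ)+2$ values of $j$ give long progressions for each $\ell$. In a long progression,
$$|iPq_c+\ell^j\tau|=|e-o_c|\le3W\ell^j .$$
So $\tau$ lies in a set of at most $6W+1$ integers that does not depend on $o_c$.

For each such $(i,\ell,j,\tau)$, at most one value of $o_c$ puts (10) at distance less than $\Theta/2$ from $P\mathbb Z$. By the definition of $R$, we can greedily choose distinct offsets that avoid all these values.

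Now let $Z$ have at least two elements. One of them has absolute value at least $P/2$, so it lies in a long progression. All of $Z$ is therefore at distance at least $\Theta/2$ from $P\mathbb Z$. In particular $0\notin Z$, and every progression meeting $Z$ has
$$\ell^j>\frac{\Theta}{2W}\ge\frac{2^h\ell^h}{2W}\ge\ell^h .$$
For an element of $Z$ in such a progression, (10) gives $|\tau|\le W+PQ/\ell^j\le Y$.

Take $e,e'\in Z$, possibly equal, and any progressions containing them. Use primes for the data of the second progression. Since $\Theta$ divides $P$ and the offsets, it divides
$$G=\ell^j\tau-(\ell')^{j'}\tau' .$$
We claim that $G=0$.

- If $\ell\ne\ell'$, then $\ell^h$ divides $\tau'$ and $(\ell')^h$ divides $\tau$. Both vanish because $Y<2^h$.
- If $\ell=\ell'$, assume $j\ge j'$. Then $\ell^{j-j'}<2\ell WRQ\le\ell Y$, so $|\ell^{j-j'}\tau-\tau'|\le2\ell_*Y^2<2^h$. This integer is divisible by the $h$-th power of another prime in $\mathcal L$, so it vanishes.

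It follows that $o_c\equiv o_{c'}\pmod P$. Hence $c=c'$ and $e-e'=(i-i')Pq_c$. ∎

### C. Proof of Proposition 1

*Definition of $\mathcal S$ and $H$.* For each class $Z$ with at least two elements, let $c$ be its edge and fix $e_0\in Z$. We require of $s:E\to\mathbb R$ that
$$s(e)=\theta\!\left(\frac{e-e_0}{Pq_c}\right)\qquad(e\in Z)\tag{11}$$
for some real two-sided sequence $\theta$, depending on $Z$, with $\sum_iF_{c,i}\theta(t+i)=0$ for all $t$. Let $\mathcal S$ be the space of functions satisfying these requirements.

Each such $\theta$ has period $Q_c$, so a rational basis of $\mathcal S$ can be found by linear algebra of polynomial size. By Lemma 4, the point $0\in E$ forms a class by itself. Thus $s(0)$ is unconstrained.

The matrix $H(s)$ has one column
$$\big(s(e(t)),\,s(e(t+1)),\,\dots,\,s(e(t+r))\big)^\top$$
for each progression $e(\cdot)$ and each integer $t$ with $-M-r\le t\le M$.

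*Property (i).* The quantities $Q_c$, $\ell_*$, $\log Q$, $h$ and $\log P$ are bounded by polynomials in $m$ and $\log r$. So is the number $B_0$ of progressions. Each progression has $O(r\ell_*)$ elements. For a suitable $c_0$ we therefore have $|E|\le rB$ and $2B_0\le B$, and the construction takes polynomial time.

*Property (ii).* Suppose that $\Gamma$ is 3-colorable. For each $x$ with $x^P\in\Xi$, define $s_x(e)=x^e$. On a class as in (11), this corresponds to the sequence $\theta(t)=x^{e_0}(x^{Pq_c})^t$, whose ratio is a root of $F_c$. Hence $s_x$ lies in the complexification of $\mathcal S$.

Multiplying $x$ by a $P$-th root of unity preserves $x^P$. For any class $Z$ and any $e_0\in Z$, the function
$$\frac1P\sum_{\omega^P=1}\omega^{-e_0}s_{\omega x}$$
equals $s_x$ on $Z$ and vanishes elsewhere.

If $Z$ is a singleton, this spans all functions on $Z$. Otherwise, Lemma 2 shows that $x^{Pq_c}$ runs through all roots of $F_c$. These roots are simple, so their geometric sequences span all solutions of the recurrence. Thus the $s_x$ span the complexification, and their real and imaginary parts span $\mathcal S$.

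The columns of $H(s_x)$ from one progression are proportional, so $H(s_x)$ has rank at most $B_0$. Its real and imaginary parts have rank at most $2B_0\le B$.

*Property (iii).* Suppose that $s(0)\ne0$ and that the rows of $H(s)$ are dependent. We show that $\Gamma$ is 3-colorable.

There is a nonzero vector $(\gamma_0,\dots,\gamma_r)$ such that, on every progression,
$$\sum_\nu\gamma_\nu\,s(e(t+\nu))=0\qquad(-M-r\le t\le M).$$
Discard the zero coefficients at both ends of $\gamma$. The resulting recurrence can be solved in both directions, and it holds on a window containing $[-M,M]$. So on $[-M,M]$, each function $s(e(\cdot))$ agrees with a sequence of order at most $r$.

All progressions with $j=0$ are given by $e(t)=t$. Let $\sigma$ be the sequence obtained from this progression, so that $\sigma(0)=s(0)\ne0$. We claim that on every progression
$$s(e(t))=\sigma(e(t))\qquad(|t|\le M).\tag{12}$$
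Fix $c,i,\ell$, write $e_j$ for (9), and use induction on $j$. For a digit $0\le\delta<\ell$ we have
$$e_{j+1}(t)=e_j(\delta+\ell t).$$
If $0\le t<2r$, then $0\le\delta+\ell t\le M$, so (12) holds for $e_{j+1}$ at these $2r$ values of $t$. On $[-M,M]$, the difference of the two sides agrees with a sequence of order at most $2r$. It therefore vanishes there, which proves the claim.

For an edge $c$, define
$$\sigma_c(t)=\sum_iF_{c,i}\,\sigma(a_{c,i}+t).$$
This is a combination of shifts of $\sigma$, so its order is at most $r$.

Fix $\ell\in\mathcal L$ and $|t|\le M$. The points $a_{c,i}+\ell^{L_\ell}t$, for $0\le i\le\delta_c$, lie in the progressions of $c$ with $j=L_\ell$. They also lie in a single class, whose edge must be $c$. Equations (11) and (12) give $\sigma_c(\ell^{L_\ell}t)=0$. This holds for at least $r$ consecutive values of $t$, and hence for all $t\in\mathbb Z$. Since $2^C>r$, Lemma 3 gives $\sigma_c=0$.

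Let $S$ be the shift operator on the nonzero, finite-dimensional span of the shifts of $\sigma$. We have shown that $F_c(S^{Pq_c})=0$ for every edge $c$. Any eigenvalue $x$ of $S$ therefore has $x^P\in\Xi$. By Lemma 2, $\Gamma$ is 3-colorable. ∎

## VI. Nonlinear Changes of Coordinates

Theorem 1 guarantees some reduction whenever a small linear decomposition exists. We now show that no such guarantee is possible for nonlinear decompositions, even those of the form (3).

**Remark 5.** A chain of states can be decoupled when their average growth rates are separated. Along a periodic orbit on which the rates coincide, the chain acts as a single Jordan block. We arrange for such an orbit to exist exactly when a Diophantine equation has a solution.

**Theorem 3.** *Fix $n\ge61$. No algorithm distinguishes the following cases for control-affine polynomial systems on $\mathbb R^n$ with rational coefficients:*

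*(a) A $C^\infty$ diffeomorphism of $\mathbb R^n$ puts the system in the form (3), with $z_c\in\mathbb R^{59}$ and every $z_i$ scalar.*

*(b) Every decomposition on $\mathbb R^n$ has dimension at least $n$.*

### A. The System

Let $\mathbb N=\{0,1,2,\dots\}$. By Matiyasevich's nine-unknowns theorem [14], no algorithm decides whether a polynomial $\Psi\in\mathbb Z[a_1,\dots,a_9]$ has a zero in $\mathbb N^9$.

Given $\Psi$, let $z_c$ consist of $a,b\in\mathbb R^9$, $\omega\in\mathbb R$, $\zeta,h\in\mathbb C$ and $\eta,\sigma\in\mathbb C^9$. These are 59 real variables. Put $\nu=1+\omega^2$. The states $a,b,\omega$ are constant, and
$$\dot\zeta=\mathrm i\nu\zeta,\qquad\dot h=\mathrm i\nu\zeta h,\qquad\dot\eta_j=\mathrm i\nu a_j\eta_j,\qquad\dot\sigma_j=(-1+\mathrm i\nu a_j)\sigma_j+b_jh .\tag{13}$$
Define the real polynomial
$$\rho(z_c)=-\tfrac12+\Psi(a)^2+\sum_{j=1}^9\Big[(|\eta_j|^2-1)^2+|\eta_j-\sigma_j|^2\Big].$$

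Let $k=n-59$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Put $\Lambda=\operatorname{diag}(k-1,\dots,1,0)$, and define $J$ by $Je_1=0$ and $Je_{l+1}=e_l$. Then $\Lambda J-J\Lambda=J$. The remaining states $y\in\mathbb R^k$ obey
$$\dot y=(\rho(z_c)\Lambda+J)y+(u_0+\bar u^\top z_c)\,e_k,\qquad (u_0,\bar u)\in[-1,1]^{60}.\tag{14}$$

The solutions of (13) are explicit. We have $\zeta(t)=\zeta(0)e^{\mathrm i\nu t}$, $\eta_j(t)=\eta_j(0)e^{\mathrm i\nu a_jt}$, and
$$h(t)=\sum_{l\ge0}h_le^{\mathrm il\nu t},\qquad h_l=h(0)e^{-\zeta(0)}\frac{\zeta(0)^l}{l!},$$
$$\sigma_j(t)=\sum_{l\ge0}\frac{b_jh_l\,e^{\mathrm il\nu t}}{1+\mathrm i\nu(l-a_j)}+\kappa_je^{(-1+\mathrm i\nu a_j)t}.\tag{15}$$
The constant $\kappa_j$ is determined by the initial state. Write $I(t)=\int_0^t\rho(z_c(s))\,ds$.

**Lemma 5.** *If $\Psi$ has no zero in $\mathbb N^9$, then $I(t)\ge t/4-O(1)$ for $t\ge0$, locally uniformly in $z_c(0)$. If $\Psi$ has such a zero, then (13) has a solution of some period $T>0$ with $I(T)=0$.*

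*Proof.* Suppose that there is no zero. Near an initial state with $a\in\mathbb N^9$ we have $\Psi(a)^2\ge3/4$, so $\rho\ge1/4$ along the whole trajectory.

Near any other initial state, some $a_j$ stays a positive distance from $\mathbb N$. Since $(x-1)^2+x\ge3/4$ for all real $x$,
$$\rho\ge\tfrac14-2\operatorname{Re}(\sigma_j\bar\eta_j).$$
By (15), $\sigma_j\bar\eta_j$ is a multiple of $e^{-t}$ plus an absolutely convergent sum of oscillations. Their frequencies $\nu(l-a_j)$ are bounded away from zero. The integral of $\sigma_j\bar\eta_j$ over $[0,t]$ is therefore bounded, uniformly in $t$ and locally uniformly in the initial state.

Now suppose that $\Psi(a)=0$ with $a\in\mathbb N^9$. Take $\zeta(0)=\eta_j(0)=1$ and $h(0)=\exp(1)$, so that $h_l=1/l!$. Put $b_j=\beta\,a_j!$ with $\beta\in[0,1]$, and choose $\sigma_j(0)$ so that $\kappa_j=0$. The solution has period $T=2\pi/\nu$, and Parseval's identity gives
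$$\frac{I(T)}T=-\frac12+9(1-\beta)^2+\beta^2\sum_{j=1}^9\sum_{l\ne a_j}\frac{(a_j!/l!)^2}{1+\nu^2(l-a_j)^2}.$$
This is positive at $\beta=0$. For large $\omega$ it is negative at $\beta=1$. It therefore vanishes for some $\beta$. ∎

### B. Proof of Theorem 3

*Suppose that $\Psi$ has no zero in $\mathbb N^9$.* We use the bounded-solution integral familiar from exponential dichotomies. As a function of the initial state, define
$$\varphi(z_c)=\int_0^\infty e^{-I(t)}\,dt .$$
By the explicit solutions, every derivative of $I(t)$ with respect to the initial state grows at most polynomially in $t\ge0$, locally uniformly. Lemma 5 then shows that $\varphi$ is $C^\infty$. Along trajectories it satisfies $\dot\varphi=\rho\varphi-1$.

Put $\tilde y=e^{\varphi(z_c)J}y$. The map $(z_c,y)\mapsto(z_c,\tilde y)$ is a diffeomorphism of $\mathbb R^n$. Since $e^{\varphi J}\Lambda e^{-\varphi J}=\Lambda-\varphi J$, equation (14) becomes
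$$\begin{aligned}\dot{\tilde y}&=\big(\rho\Lambda+(\dot\varphi-\rho\varphi+1)J\big)\tilde y+(u_0+\bar u^\top z_c)e^{\varphi J}e_k\\&=\rho\Lambda\tilde y+(u_0+\bar u^\top z_c)e^{\varphi J}e_k .\end{aligned}$$
The derivative of each $\tilde y_i$ depends only on $\tilde y_i$, $z_c$ and the control. This is case (a).

*Suppose that $\Psi$ has a zero in $\mathbb N^9$.* Let $p=(z_c(0),0)$, where $z_c(\cdot)$ is the periodic solution of Lemma 5. Let $\Phi$ be the time-$T$ flow of the full system under zero control. Then $\Phi(p)=p$, and $D\Phi(p)$ preserves the subspace $\mathcal Y=\{0\}\times\mathbb R^k$.

The substitution $y=e^{I(t)\Lambda}x$ turns the uncontrolled equation (14) into $\dot x=e^{-I(t)}Jx$. Since $I(T)=0$,
$$D\Phi(p)|_{\mathcal Y}=e^{\gamma J},\qquad\gamma=\int_0^Te^{-I(t)}\,dt>0 .$$
This map is unipotent with a single Jordan block. Every nonzero subspace of $\mathcal Y$ that it preserves contains $(0,e_1)$.

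Any decomposition on $\mathbb R^n$ has a member $\pi$ with $D\pi(p)(0,e_1)\ne0$. By (4), $\pi\circ\Phi=\hat\Phi\circ\pi$ near $p$, where $\hat\Phi$ is the time-$T$ flow of $g(\cdot,0)$. Hence $D\Phi(p)$ preserves $\ker D\pi(p)$, and it follows that
$$\ker D\pi(p)\cap\mathcal Y=0 .\tag{16}$$
In particular, $G=\partial\pi/\partial y_k$ is nonzero at $p$.

Subtract (4) at zero control from (4) at each unit control. This shows that $G$ and the products $(z_c)_iG$ are $C^1$ functions of $\pi$. Differentiating them at $p$ in a direction $(x_c,x_y)\in\ker D\pi(p)$ gives $(x_c)_iG(p)=0$ for every $i$. Thus $x_c=0$, and then $x_y=0$ by (16). So $D\pi(p)$ is injective, and $\pi$ has dimension at least $n$. This is case (b).

An algorithm distinguishing (a) from (b) would therefore decide whether $\Psi$ has a zero in $\mathbb N^9$. ∎

## VII. Conclusions and Future Work

The savings offered by self-contained subsystems cannot in general be recovered from the equations of motion alone. When a linear decomposition of dimension $n^\alpha$ exists, the number of dimensions that a polynomial-time procedure can be guaranteed to remove has exponent exactly $1-\alpha$, unless P = NP. With global smooth changes of coordinates, even the existence of a reduction is undecidable.

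The two lower bounds have different scopes. Theorem 2 holds on every open set, but its small decompositions are obtained by repeated splitting, as in Remark 1. Theorem 3 concerns a single use of (3), but its obstruction lies on a periodic orbit and does not exclude decompositions on other regions.

We have not determined the threshold when $d_{\rm lin}$ is bounded by a constant, or how well the best single partition (3) can be approximated over linear coordinates. It also remains open whether these limits persist when small residual couplings may be treated as disturbances.

## References

[1] M. Chen, S. L. Herbert, M. S. Vashishtha, S. Bansal, and C. J. Tomlin, "Decomposition of reachable sets and tubes for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 63, 2018. Theorem numbers refer to arXiv:1611.00122.

[2] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, 2005.

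[3] A. Li and M. Chen, "Guaranteed-safe approximate reachability via state dependency-based decomposition," arXiv:1909.13039.

[4] S. Kaynama and M. Oishi, "A modified Riccati transformation for decentralized computation of the viability kernel under LTI dynamics," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] A. J. Krener, "A decomposition theory for differentiable systems," *SIAM J. Control Optim.*, vol. 15, 1977.

[6] A. Chistov, G. Ivanyos, and M. Karpinski, "Polynomial time algorithms for modules over finite dimensional algebras," in *Proc. ISSAC*, 1997.

[7] A. Ovchinnikov, I. Pérez Verona, G. Pogudin, and M. Tribastone, "CLUE: Exact maximal reduction of kinetic models by constrained lumping of differential equations," *Bioinformatics*, vol. 37, 2021.

[8] A. Demin, E. Demitraki, and G. Pogudin, "Exact hierarchical reductions of dynamical models via linear transformations," arXiv:2301.11653.

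[9] Y. Nakatsukasa, T. Soma, and A. Uschmajew, "Finding a low-rank basis in a matrix subspace," arXiv:1503.08601.

[10] V. Guruswami, X. Ren, and S. Tang, "Strong inapproximability for a promise rank problem," arXiv:2605.11545.

[11] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, 1984.

[12] O. Goldreich, S. Micali, and A. Wigderson, "Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems," *J. ACM*, vol. 38, 1991.

[13] J. Denef and L. Lipshitz, "Power series solutions of algebraic differential equations," *Math. Ann.*, vol. 267, 1984.

[14] J. P. Jones, "Universal Diophantine equation," *J. Symbolic Logic*, vol. 47, 1982.
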